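# WHEN IS THE MEAN OF A RANDOM PARAMETER STABLY IDENTIFIABLE WITHOUT REGULARIZATION? A VELOCITY AVERAGING APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a random diffusion coefficient from the solution of an elliptic equation, measured in the energy norm, when the competing coefficients obey pointwise bounds only. The dimension is at least two, and the domain, the positive deterministic source, and the true coefficient are smooth. The coefficient is always unstable in mean square. We prove that its mean is nevertheless stable in $L^2$ if and only if, at almost every point, the law of the gradient of the solution charges no hyperplane through the origin. For expansions in independent bounded variables with bounded densities, a spanning condition gives Hölder stability of the mean and the covariance. Every sufficiently long truncation of a complete expansion satisfies this condition. If, in addition, all critical points of the solutions are nondegenerate maxima, then the optimal exponents for the mean are $1/2$ in the interior and $1/4$ up to the boundary.

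**Keywords.** Energy least-squares; Inverse problem; Pettis norm; Random parameter; Velocity averaging.

## 1. Introduction

Let $D\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary, and let $f\in C^\infty(\overline D)$ be deterministic and strictly positive. For a random field $a$ on a probability space $(\Omega,\mathbb F,\mathbb P)$, denote by $u_a$ the weak solution of

$$-\nabla\cdot(a(\omega,x)\nabla u_a(\omega,x))=f(x)\ \text{ in }D,\qquad u_a(\omega,x)=0\ \text{ on }\partial D. \tag{1.1}$$

Given $0<k_0<k_1$, the admissible set $K$ consists of all measurable $a:\Omega\times D\to[k_0,k_1]$. The true parameter $a^\dagger$ has realizations in $C^2(\overline D)$ and satisfies $k_0+\gamma\le a^\dagger\le k_1-\gamma$ for some $\gamma>0$. We put $z=u_{a^\dagger}$, write $\|\cdot\|$ for the norm of $L^2(D)$, and measure the misfit by

$$\varepsilon(a):=\mathbb E\big[\|\nabla(u_a-z)\|^2\big]^{1/2}.$$

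On $K$, the quantity $\varepsilon(a)^2$ is comparable to the energy least-squares (ELS) functional $\frac12\mathbb E\int_Da|\nabla(u_a-z)|^2dx$ of [1, 2].

Jadamba, Khan, Sama, and Yang [1] minimize this functional by a stochastic gradient method, adding a regularizer because the problem is ill-posed. Their one-dimensional experiment recovers the mean $\mathbb E[a^\dagger]$ very accurately, and they leave higher dimensions and noisy data for later study. This suggests a question: *if only the mean or the covariance of the parameter is wanted, is the problem still ill-posed?*

The answer involves two norms. For $O\subset D$, the Bochner norm and the Pettis norm of a random field $h$ are

$$\|h\|_{B(O)}:=\mathbb E\big[\|h\|_{L^2(O)}^2\big]^{1/2},$$

$$\|h\|_{P(O)}:=\sup_{\|\phi\|_{L^2(O)}\le1}\mathbb E\Big|\int_Oh\phi\,dx\Big|=\sup_{|\psi|\le1}\big\|\mathbb E[\psi h]\big\|_{L^2(O)}. \tag{1.2}$$

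Here $\phi$ is deterministic and $\psi$ is a scalar random variable. On $K$, the Pettis norm controls the mean and the covariance in $L^2$.

We show that the problem is never stable in the Bochner norm, and we give a necessary and sufficient condition for stability in the Pettis norm. The condition fails for every deterministic $a^\dagger$, so the stability comes from the randomness of the unknown itself. For smooth expansions satisfying a spanning condition, we prove Hölder estimates. They have the optimal exponents $1/2$ and $1/4$ when the critical points of $z$ are nondegenerate maxima. The spanning condition also gives interior Lipschitz stability among expansions in the same random variables. For finite expansions, it gives a convergence rate for a stochastic gradient method with no regularizer.

The deterministic problem has long been treated as a transport equation for $a$, see [3, 4]. The closest estimates are those of Bonito, Cohen, DeVore, Petrova, and Welper [5]. They obtain the exponent $1/6$ on Lipschitz domains, and $1/2$ when the domain, the source, and one coefficient are smooth. Their constants depend on the $H^1$ norms of both coefficients, and their weaker variants still require fractional smoothness. Applying these results to each realization therefore gives no modulus of continuity on $K$. Our estimates require no smoothness of the competitor.

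Several suitably chosen experiments are also known to stabilize problems with interior data, see [6, 7]. Here there is a single source, and each realization is observed once. For random coefficients, [2, 8] treat regularized optimization problems. Cârstea [9] studies which moments are uniquely determined by averaged Dirichlet-to-Neumann maps and Green's operators. Finotti and Santacesaria [10] construct priors under which the Calderón problem is Lipschitz stable with high probability.

Our main tool comes from kinetic theory: averages of solutions of a transport equation over the velocity are more regular than the solutions, see [11, 12, 13, 14, 15]. We let $\nabla z(\omega,x)$ play the role of the velocity and the expectation that of the average. To our knowledge, this principle has not been applied to parameter identification for (1.1).

The paper has five sections. Section 2 characterizes stability. Section 3 proves the estimates, their optimality, and the convergence of the algorithm. Section 4 verifies the hypotheses in examples, and Section 5 records what remains open.

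## 2. A Characterization of Stability

We norm $H_0^1(D)$ by $\|\nabla v\|$ and define, for $h\in L^2(\Omega\times D)$,

$$\mathcal R(h):=\mathbb E\big[\|\nabla\cdot(h\nabla z)\|_{H^{-1}(D)}^2\big]^{1/2}.$$

If $a\in K$ and $h=a-a^\dagger$, then subtracting the two weak formulations gives

$$\int_Dh\nabla z\cdot\nabla v\,dx=-\int_Da\nabla(u_a-z)\cdot\nabla v\,dx,\quad\text{for every }v\in H_0^1(D). \tag{2.1}$$

Consequently,

$$k_0\,\varepsilon(a)\le\mathcal R(a-a^\dagger)\le k_1\,\varepsilon(a). \tag{2.2}$$

Fix a realization. By Schauder theory and Hopf's lemma [16], $z\in C^2(\overline D)$ is positive in $D$, and $\nabla z$ is a nonzero inward normal on $\partial D$. For $s\ge1$, set

$$m:=a^\dagger/f,\qquad b:=s\,m\nabla z.$$

The flow $\Phi_\tau$ of $b$ maps $\overline D$ injectively into itself for all $\tau\ge0$. Since $\nabla\cdot(fb)=-sf$, Liouville's formula reads

$$f(\Phi_\tau x)\det\partial_x\Phi_\tau(x)=e^{-s\tau}f(x). \tag{2.3}$$

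For $v\in C_c^1(D)$, let $S_\tau v\in C_c^1(D)$ be $v\circ\Phi_\tau^{-1}$, extended by zero. Then $S_\tau$ is a semigroup, and

$$\partial_\tau S_\tau v=-b\cdot\nabla S_\tau v,\qquad\|S_\tau v\|\le Ce^{-\tau/2}\|v\|. \tag{2.4}$$

The first lemma is a weak form of the argument by characteristics in [3].

**Lemma 2.1.** *For a fixed realization, if $h\in L^2(D)$ and $\nabla\cdot(h\nabla z)=0$, then $h=0$.*

*Proof.* By (2.4), the integral $\int_D(h/m)S_\tau v\,dx$ is constant in $\tau$ and tends to zero. Hence $\int_D(h/m)v\,dx=0$ for all $v\in C_c^1(D)$. □

The second lemma supplies perturbations that the data hardly detect.

**Lemma 2.2.** *Let $\xi_1,\dots,\xi_L$ be pairwise nonparallel unit vectors, and let $G_1,\dots,G_L\subset\Omega\times D$ be disjoint measurable sets. Put*

$$h_N:=\gamma\sum_l1_{G_l}\cos(N\xi_l\cdot x),\qquad p_l(x):=\mathbb E[1_{G_l}(\cdot,x)].$$

*Then $a^\dagger+h_N\in K$. As $N\to\infty$, we have $h_N\rightharpoonup0$ in $L^2(\Omega\times D)$, and*

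$$\limsup\mathcal R(h_N)^2\le\gamma^2\sum_l\mathbb E\int_D1_{G_l}|\xi_l\cdot\nabla z|^2dx,$$

$$\|h_N\|_{B(D)}^2\to\frac{\gamma^2}2\sum_l\int_Dp_l\,dx,\qquad\|\mathbb E[h_N]\|^2\to\frac{\gamma^2}2\sum_l\int_Dp_l^2\,dx.$$

*Proof.* The three limits follow from the Riemann–Lebesgue lemma. To bound $\mathcal R(h_N)$, write $1_{G_l}\nabla z=1_{G_l}(\xi_l\cdot\nabla z)\xi_l+V_l$, where $V_l\perp\xi_l$. The first parts have disjoint supports and give the stated bound.

For a field $V\in C_c^\infty(D)^n$ orthogonal to $\xi_l$,

$$\nabla\cdot\big(V\cos(N\xi_l\cdot x)\big)=\cos(N\xi_l\cdot x)\,\nabla\cdot V\to0\quad\text{in }H^{-1}(D).$$

The left side has norm at most $\|V\|$, so its convergence extends to all $V\in L^2(D)^n$ orthogonal to $\xi_l$. Dominated convergence in $\omega$ shows that the $V_l$ contribute nothing in the limit. □

We can now determine when the mean is stable.

**Theorem 2.1.** *The following statements are equivalent:*

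(i) *If $a^{(k)}\in K$ and $\varepsilon(a^{(k)})\to0$, then $\|a^{(k)}-a^\dagger\|_{P(D)}\to0$.*

(ii) *If $a^{(k)}\in K$ and $\varepsilon(a^{(k)})\to0$, then $\mathbb E[a^{(k)}]\to\mathbb E[a^\dagger]$ in $L^2(D)$.*

(iii) *For almost every $x\in D$, we have $\mathbb P(\xi\cdot\nabla z(\cdot,x)=0)=0$ for all $\xi\ne0$.*

*Proof.* By (1.2), (i) implies (ii).

Suppose that (iii) fails. By Fatou's lemma, $\mathbb P(\xi\cdot\nabla z(\cdot,x)=0)$ is upper semicontinuous in $(x,\xi)$. Its maximum over $|\xi|=1$ is thus measurable, and it is at least some $\beta>0$ on a set $O$ of positive measure. Given $\eta>0$, choose pairwise nonparallel unit vectors $\xi_l$ such that the $\pm\xi_l$ form a finite $\eta$-net of the sphere. For $x\in O$, let $l(x)$ be the first index with $\mathbb P(|\xi_l\cdot\nabla z|\le\eta|\nabla z|)\ge\beta$ at $x$. Apply Lemma 2.2 to

$$G_l:=\{(\omega,x):x\in O,\ l(x)=l,\ |\xi_l\cdot\nabla z|\le\eta|\nabla z|\}.$$

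For large $N$, we get $\mathcal R(h_N)\le C\eta$ and $\|\mathbb E[h_N]\|^2\ge\gamma^2\beta^2|O|/4$. Since $\eta$ is arbitrary, (ii) fails.

Finally, suppose that (iii) holds and (i) fails. By (1.2) and (2.2), there are fields $h_k=\psi_k(a^{(k)}-a^\dagger)$ with

$$|h_k|\le k_1,\qquad\mathcal R(h_k)\to0,\qquad\inf_k\|\mathbb E[h_k]\|>0.$$

Along a subsequence, $|\mathbb E[h_k]|^2$ converges weak-star in $L^\infty(D)$ to some $\Lambda\ge0$ with $\Lambda\not\equiv0$, and $\nabla\cdot(h_k\nabla z)\to0$ in $H^{-1}(D)$ almost surely. By Lemma 2.1, $h_k(\omega,\cdot)\rightharpoonup0$ in $L^2(D)$ almost surely.

Let $x_0$ satisfy (iii) and be a Lebesgue point, in the $L^2$ sense, of $\Lambda$ and of $x\mapsto\nabla z(\cdot,x)\in L^2(\Omega)^n$. Almost every point qualifies. Put $v=\nabla z(\cdot,x_0)$, take $\chi\in C_c^\infty(D)$, and let $g_k=\chi h_k$. Then

$$\nabla\cdot(g_kv)=\chi\nabla\cdot(h_k\nabla z)+h_k\nabla\chi\cdot\nabla z+\nabla\cdot\big(g_k(v-\nabla z)\big).$$

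The first two terms tend to zero in $L^2(\Omega,H^{-1}(\mathbb R^n))$, the second by compact embedding and dominated convergence. The spatial Fourier transforms $\widehat g_k$ tend to zero pointwise and boundedly, so bounded frequencies do not contribute in the limit. Hence

$$\limsup_k\mathbb E\int\frac{|\xi\cdot v|^2}{|\xi|^2}|\widehat g_k|^2d\xi\le k_1^2\,\mathbb E\int_D\chi^2|v-\nabla z|^2dx.$$

Set $q(\eta):=\sup_{|\xi|=1}\mathbb P(|\xi\cdot v|\le\eta)$. Splitting the expectation according to whether $|\xi\cdot v|\le\eta|\xi|$, we obtain

$$|\mathbb E[\widehat g_k(\xi)]|^2\le2q(\eta)\,\mathbb E\big[|\widehat g_k|^2\big]+\frac2{\eta^2}\mathbb E\Big[\frac{|\xi\cdot v|^2}{|\xi|^2}|\widehat g_k|^2\Big].$$

Integration in $\xi$ and passage to the limit give

$$\int_D\chi^2\Lambda\,dx\le2k_1^2q(\eta)\int_D\chi^2dx+\frac{2k_1^2}{\eta^2}\,\mathbb E\int_D\chi^2|v-\nabla z|^2dx.$$

Divide by $\int\chi^2$ and concentrate $\chi$ at $x_0$ by scaling. This yields $\Lambda(x_0)\le2k_1^2q(\eta)$. By (iii), Fatou's lemma, and compactness of the sphere, $q(\eta)\to0$ as $\eta\to0$. Thus $\Lambda=0$ almost everywhere, a contradiction. □

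The next result describes obstructions that are present for every true parameter.

**Theorem 2.2.** *For each nonempty open $O\subset D$, there are $c,C>0$ and $a^{(L)}\in K$, $L\in\mathbb N$, equal to $a^\dagger$ outside $O$, such that*

$$\varepsilon(a^{(L)})\le\frac CL,\qquad\|a^{(L)}-a^\dagger\|_{B(O)}\ge c,\qquad\big\|\mathbb E[a^{(L)}-a^\dagger]\big\|\ge\frac c{\sqrt L}.$$

*Thus the problem is unstable in the Bochner norm, and the mean admits no Hölder exponent above $1/2$ on $O$. Under* (iii)*, the variance is unstable too:*

$$\liminf_{L\to\infty}\int_D\big(\operatorname{Var}a^{(L)}-\operatorname{Var}a^\dagger\big)dx>0.$$

*Proof.* Take $\xi_l=(\cos(\pi l/L),\sin(\pi l/L),0,\dots,0)$, $1\le l\le L$. Partition $\Omega\times O$ into sets $G_l$ on which $|\xi_l\cdot\nabla z|\le\pi|\nabla z|/L$. On $O$ we have $\sum p_l=1$, and so $\sum p_l^2\ge1/L$. Lemma 2.2 gives the three bounds for $a^{(L)}=a^\dagger+h_N$, with $N=N(L)$ large.

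The integrated difference of the variances equals

$$\|h_N\|_{B(D)}^2-\|\mathbb E[h_N]\|^2+2\,\mathbb E\int_D(a^\dagger-\mathbb E[a^\dagger])h_N\,dx.$$

By enlarging $N(L)$, we make the last term at most $1/L$ in modulus. Under (iii), the middle term tends to zero by Theorem 2.1. □

**Remark 2.1.** The splitting in frequency used for Theorem 2.1 goes back to Golse, Lions, Perthame, and Sentis [11]. For compactness of averages with variable coefficients, or with a full derivative in the source, see [12, 14].

## 3. Optimal Stability Estimates for Random Expansions

3.1. **Assumptions.** We now consider expansions of the kind used in [1], allowing infinitely many terms.

**(A₁):** *We have $a^\dagger=a_0+\sum_{t\ge1}a_tY_t$, where the $Y_t$ are independent with values in $[-1,1]$, and $\sum_{t\ge0}\|a_t\|_{C^k(\overline D)}<\infty$ for every $k$. Moreover, $k_0+\gamma\le a_0+\sum_{t\ge1}a_ty_t\le k_1-\gamma$ for every $y\in\Gamma:=[-1,1]^{\mathbb N}$.*

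We regard $a^\dagger$ and $z$ as functions on the compact set $\Gamma\times\overline D$. Fix $\rho\in C^\infty(\overline D)$ with $0<\rho\le1$ in $D$ and $\rho=\operatorname{dist}(\cdot,\partial D)$ near $\partial D$. Put $D_\delta:=\{\rho>\delta\}$.

By Schauder theory and Hopf's lemma, $z=\rho w$, where $w>0$ on $\Gamma\times\overline D$ and all partial derivatives of $w$ in $(y,x)$ are continuous there. In particular, the functions

$$r_t:=\partial_{y_t}z/z$$

are smooth up to the boundary. The spanning condition is as follows.

**(A₂):** *There is $M$ such that $Y_1,\dots,Y_M$ have bounded densities, and $\nabla z,\nabla r_1,\dots,\nabla r_M$ span $\mathbb R^n$ at every point of $\Gamma\times\overline D$.*

The variables $Y_t$ with $t>M$ may vanish, so finite-dimensional noise is included. Section 4 derives the spanning condition from completeness of the $a_t$.

At a critical point of $z$ we have $\Delta z=-f/a^\dagger<0$. Therefore

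$$\kappa_*:=\max\Big\{\frac{\xi\cdot\nabla^2z(y,x)\,\xi}{\Delta z(y,x)}:\ (y,x)\in\Gamma\times D,\ \nabla z(y,x)=0,\ |\xi|=1\Big\}$$

is finite. We fix an exponent $\theta$ with

$$0<\theta\le\tfrac12,\qquad2\theta\kappa_*<1. \tag{3.1}$$

Such an exponent always exists. If all critical points are nondegenerate maxima, then $\kappa_*<1$ because $n\ge2$, and $\theta=1/2$ is allowed. We put $\kappa=1/(2\theta)$ if $\theta<1/2$, and choose $\kappa\in(\kappa_*,1)$ if $\theta=1/2$. In both cases $\kappa>\kappa_*$.

Throughout this section we assume (A₁), (A₂), and (3.1). The constants may depend on the fixed data, on $M$ and $\theta$, and on the laws of $Y_1,\dots,Y_M$. They do not depend on $\delta\in(0,1]$, or on the values and laws of the $Y_t$ with $t>M$.

3.2. **The random gradient flow.** Freeze $y_t$ for $t>M$. The field $b=sm\nabla z$ and its flow then depend on $p=(s,y_1,\dots,y_M)$. For a small $\beta>0$, let

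$$\Pi_0:=[1+\beta,1+2\beta]\times[-1,1]^M,\qquad\Pi:=[1,1+3\beta]\times[-1-\beta,1+\beta]^M.$$

By compactness, we can choose $\beta$ so that ellipticity and the spanning condition persist on $\Pi$, and so that $s\,\xi\cdot\nabla^2z\,\xi/\Delta z<\kappa$ at critical points for $|\xi|=1$. For $0\le\tau\le1$, each derivative of $\Phi_\tau$ in $(\tau,p,x)$ is uniformly bounded. Define the layer

$$U_\delta:=\{\delta/2\le\rho\le4\delta\}.$$

**Lemma 3.1.** *There are $c_0,c_1\in(0,1)$ and $C>0$ such that the following hold for $p\in\Pi$.*

(a) *$\|\nabla S_\tau v\|\le Ce^{(\kappa-1/2)\tau}\|\nabla v\|$ for $\tau\ge0$ and $v\in C_c^1(D)$.*

(b) *$\Phi_\tau(U_\delta)\subset D_{c_0\delta}$ for $\tau\ge0$. For each $x$, the times $\tau\in[0,1]$ with $x\in\Phi_\tau(U_\delta)$ lie in an interval of length $C\delta$.*

(c) *For $x\in U_\delta$ and $0<\tau\le c_1\delta$, the matrix $\partial_p\Phi_\tau(x)$ has a right inverse $R$ whose $C^2$ norm in $p$ is at most $C/(\tau\delta)$.*

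*Proof.* (a) At a critical point, $-\partial_xb=s\nabla^2z/\Delta z$. Elsewhere $b\cdot\nabla z>0$. Compactness therefore gives

$$-\xi\cdot(\partial_xb)\xi\le\kappa+C\,b\cdot\nabla z\quad\text{on }\overline D,\quad|\xi|=1.$$

The integral of $b\cdot\nabla z$ along a trajectory is at most $\max z$. The matrix $(\partial_x\Phi_\tau)^{-\top}$ solves $X'=-(\partial_xb)^\top X$, so its norm is at most $Ce^{\kappa\tau}$. Now use (2.3) and the identity

$$\nabla S_\tau v=S_\tau\big((\partial_x\Phi_\tau)^{-\top}\nabla v\big). \tag{3.2}$$

(b) The inclusion holds because $z$ is comparable to $\rho$ and is nondecreasing along trajectories. If $\tau_1<\tau_2$ are two of the times in question, then a trajectory joins two points of $U_\delta$ in time $\tau_2-\tau_1$. On this arc $z\le C\delta$. For small $\delta$, Hopf's lemma gives $dz/d\tau\ge c$ there, so $\tau_2-\tau_1\le C\delta$. For $\delta$ bounded away from zero, the claim is trivial.

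(c) We have $\partial_sb=m\nabla z$ and

$$\partial_{y_t}b=s(\partial_{y_t}m+mr_t)\nabla z+smz\nabla r_t.$$

The spanning condition and $\nabla z=w\nabla\rho+\rho\nabla w$ imply

$$|(\partial_pb)^\top\xi|\ge c\big(|\xi\cdot\nabla z|+\rho|\xi|\big)\ge c'\big(|\xi\cdot\nabla\rho|+\rho|\xi|\big). \tag{3.3}$$

Set $\Xi=(\nabla\rho\nabla\rho^\top+\rho^2I)^{-1/2}$, which does not depend on $p$, and $F=\Xi\,\partial_pb$. Since $|\Xi\nabla\rho|\le1$, $|\rho\,\Xi|\le1$, and $b=sm(w\nabla\rho+\rho\nabla w)$, the matrix $F$ and its $p$-derivatives are bounded. By (3.3), $FF^\top\ge cI$. Thus

$$R_0:=F^\top(FF^\top)^{-1}\Xi$$

is a right inverse of $\partial_pb$, with $C^2$ norm in $p$ at most $C/\delta$.

Taylor's formula gives $\partial_p\Phi_\tau=\tau(\partial_pb+\tau F_1)$, where $F_1$ has bounded $p$-derivatives. If $c_1$ is small, then $R=\tau^{-1}R_0(I+\tau F_1R_0)^{-1}$ has the required properties. □

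Let $\ell_j:=c_22^{-j}\delta$ for $j\ge0$. Here $c_2\in(0,1)$ is fixed so small that the $2\ell_0$-neighborhood of $\{\delta\le\rho\le2\delta\}$ lies in $U_\delta$.

A smooth function $v$, independent of $p$ and supported in $U_\delta$, is called a *$j$-block of size $\nu$* if $\|v\|\le\nu$ and, when $j\ge1$, we can write $v=\ell_j^2\Delta\zeta$ with $\zeta$ smooth, supported in $U_\delta$, and $\|\zeta\|\le\nu$.

The following averaging estimate is uniform as the layer approaches the boundary.

**Lemma 3.2.** *Let $v_j$ be $j$-blocks of size $\nu_j$ and let $g_j\in L^2(0,1)$, for $0\le j\le J$. Let $\mu(\tau,p,x)$ be smooth. Then*

$$\int_{\Pi_0}\Big\|\sum_j\int_0^1g_j(\tau)\,S_\tau(\mu v_j)\,d\tau\Big\|^2dp\le C\sum_j2^{-j}\nu_j^2\,\|g_j\|_{L^2(0,1)}^2,$$

*where $C$ is independent of $J$ and depends on $\mu$ only through its $C^4$ norm.*

*Proof.* Divide $[0,1]$ into intervals of length between $c_1\delta/2$ and $c_1\delta$. By Lemma 3.1(b), a bounded number of them contribute at any given $(p,x)$. It thus suffices to treat the case in which all $g_j$ are supported in one interval.

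Insert the weight $f(x)$ and a nonnegative smooth cutoff in $p$ that equals one on $\Pi_0$ and is supported in the interior of $\Pi$. Expand the square, and consider the coefficient of $g_j(\tau)g_i(\tau')$. By symmetry, we may assume that $\sigma:=\tau-\tau'>0$. After the substitution $x\mapsto\Phi_\tau x$ and the use of (2.3), this coefficient has the form

$$I_{ij}=\int_\Pi\int_DA(p,x)\,v_j(x)\,v_i(\Phi_\sigma x)\,dx\,dp.$$

The amplitude $A$ is bounded in $C^4$ and compactly supported in $p$. In particular, $|I_{ij}|\le C\nu_i\nu_j$.

Suppose that $l:=\max\{i,j\}\ge1$. If $l=i$, insert $v_i=\ell_i^2\Delta\zeta_i$. Otherwise, insert $v_j=\ell_j^2\Delta\zeta_j$ and integrate by parts twice in $x$. In either case, $I_{ij}$ is a sum of a bounded number of terms

$$\ell_l^2\int_\Pi\int_DA_\alpha(p,x)\,G_1(x)\,(\partial^\alpha G_2)(\Phi_\sigma x)\,dx\,dp,\qquad|\alpha|\le2.$$

Here $G_1$ is supported in $U_\delta$, $\|G_1\|\|G_2\|\le\nu_i\nu_j$, and $A_\alpha$ is bounded in $C^2$ and compactly supported in $p$.

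By Lemma 3.1(c), every smooth function $G$ of $x$ satisfies

$$(\nabla G)(\Phi_\sigma x)=R^\top\nabla_p\big[G(\Phi_\sigma x)\big],\qquad x\in U_\delta.$$

At most two integrations by parts in $p$ therefore remove the derivatives from $G_2$, at a cost of $C(\sigma\delta)^{-2}$. Since $\ell_l\le2^{-l}\delta$, combining this with the first bound gives, for all $i,j\ge0$,

$$|I_{ij}|\le C\nu_i\nu_j\big(1+2^l|\tau-\tau'|\big)^{-2}.$$

By Young's convolution inequality, the expanded square is at most

$$C\sum_{i,j}2^{-\max\{i,j\}}\nu_i\nu_j\|g_i\|_{L^2}\|g_j\|_{L^2}.$$

As $2^{-\max\{i,j\}}=2^{-i/2}2^{-j/2}2^{-|i-j|/2}$, the discrete Young inequality finishes the proof. □

3.3. **The main inequality.** All the upper bounds below follow from the next theorem.

**Theorem 3.1.** *Assume* (A₁)*,* (A₂)*, and* (3.1)*. For every $h\in L^2(\Omega\times D)$ and $0<\delta\le1$,*

$$\|h\|_{P(D_\delta)}\le C\Big(\frac{\mathcal R(h)}\delta\Big)^\theta\,\|h\|_{B(D_{c_0\delta})}^{1-\theta}. \tag{3.4}$$

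*The field $h$ need not be a function of the variables $Y_t$.*

*Proof.* First let $\phi$ be deterministic and supported in $\{\delta\le\rho\le2\delta\}$, with $\|\phi\|\le1$. We shall solve $s\nabla z\cdot\nabla V=\phi$ approximately, transporting higher frequencies for shorter times.

*Step 1: decomposition of $\phi$.* Take a smooth radial kernel $\varphi$ supported in the unit ball, with $\int\varphi=1$ and $\int|x|^2\varphi=0$. Write $\varphi_\ell=\ell^{-n}\varphi(\cdot/\ell)$. The function $\varphi-\varphi_2$ is radial with mean zero, so it equals $\Delta Q$ for a smooth $Q$ supported in the ball of radius two. The moment condition gives $\widehat Q(\xi)=O(|\xi|^2)$. Put

$$\phi_0:=\varphi_{\ell_0}*\phi,\qquad\phi_j:=(\varphi_{\ell_j}-\varphi_{\ell_{j-1}})*\phi=\ell_j^2\Delta(Q_{\ell_j}*\phi),\quad j\ge1.$$

Then $\phi^J:=\sum_{j\le J}\phi_j\to\phi$ in $L^2(D)$. The functions $\phi_j$ and $\ell_j\partial_i\phi_j$ are $j$-blocks of size $\nu_j$, where

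$$\nu_0=C,\qquad\nu_j=\sum_{|\alpha|\le3}\ell_j^{|\alpha|}\|\partial^\alpha(Q_{\ell_j}*\phi)\|,\quad j\ge1.$$

Plancherel's theorem gives $\sum_j\nu_j^2\le C$.

*Step 2: the test function.* For $0<\eta\le1$, let

$$g_j(\tau):=\max\{0,\,1-\eta2^j(e^{\kappa\tau}-1)\},$$

and define

$$V:=\sum_{j\le J}\int_0^\infty g_j(\tau)S_\tau(m\phi_j)\,d\tau,\qquad W:=\sum_{j\le J}\int_0^\infty g_j'(\tau)S_\tau(m\phi_j)\,d\tau.$$

Both functions are smooth and supported in $D_{c_0\delta}$. By (2.4) and an integration by parts in $\tau$, we have $b\cdot\nabla V=m\phi^J+W$, that is,

$$\phi^J=s\nabla z\cdot\nabla V-W/m. \tag{3.5}$$

*Step 3: bounds for $V$ and $W$.* All $g_j$ vanish for $\tau\ge T$, where $e^{\kappa T}=1+1/\eta$. The substitution $\lambda=\eta2^j(e^{\kappa\tau}-1)$ shows that, for integers $k\ge0$,

$$\int_k^{k+1}g_j^2\,d\tau\le\frac C{\eta2^je^{\kappa k}},\qquad\int_k^{k+1}(g_j')^2d\tau\le C\eta2^je^{\kappa k}.$$

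Write $V=\sum_{0\le k\le T}S_kV_k$ and $W=\sum_{0\le k\le T}S_kW_k$, where

$$V_k:=\sum_{j\le J}\int_0^1g_j(k+\tau)S_\tau(m\phi_j)\,d\tau$$

and $W_k$ is defined in the same way with $g_j'$. Let $\|\cdot\|_*$ be the norm of $L^2(\Pi_0\times D)$. Lemma 3.2 gives

$$\|W_k\|_*^2\le C\sum_j2^{-j}\nu_j^2\,\eta2^je^{\kappa k}\le C\eta e^{\kappa k}.$$

By (3.2), the lemma also applies to the components of $\nabla V_k$, with the blocks $\phi_j$ and $\partial_i\phi_j$ of size $\nu_j/\ell_j$. Hence

$$\|\nabla V_k\|_*^2\le C\sum_j2^{-j}\,\frac{4^j\nu_j^2}{\delta^2}\,\frac1{\eta2^je^{\kappa k}}\le\frac C{\delta^2\eta e^{\kappa k}}.$$

Summing over $k$ with (2.4) and Lemma 3.1(a), we find

$$\|W\|_*\le C\eta^{1/2}\Sigma,\qquad\|\nabla V\|_*\le C\delta^{-1}\eta^{-1/2}\Sigma,\qquad\Sigma:=\sum_{0\le k\le T}e^{(\kappa-1)k/2}.$$

If $\theta=1/2$, then $\kappa<1$ and $\Sigma\le C$. Otherwise $\kappa=1/(2\theta)>1$ and $\Sigma\le Ce^{(\kappa-1)T/2}\le C\eta^{\theta-1/2}$. In both cases,

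$$\|W\|_*\le C\eta^\theta,\qquad\|\nabla V\|_*\le C\delta^{-1}\eta^{\theta-1}. \tag{3.6}$$

*Step 4: conclusion.* Evaluate (3.5) at $y=Y(\omega)$ and integrate against $h(\omega,\cdot)$. This gives

$$\Big|\int_Dh\phi^Jdx\Big|\le C\|\nabla\cdot(h\nabla z)\|_{H^{-1}(D)}\|\nabla V\|+C\|h\|_{L^2(D_{c_0\delta})}\|W\|.$$

Average over $s\in[1+\beta,1+2\beta]$, take expectations, and apply the Cauchy–Schwarz inequality. The bounds (3.6) are uniform in the frozen variables, and $(Y_1,\dots,Y_M)$ is independent of them and has a bounded density. With $H:=\|h\|_{B(D_{c_0\delta})}$, we obtain, as $J\to\infty$,

$$\mathbb E\Big|\int_Dh\phi\,dx\Big|\le C\eta^\theta\Big(\frac{\mathcal R(h)}{\delta\eta}+H\Big).$$

If $0<\mathcal R(h)\le\delta H$, choose $\eta=\mathcal R(h)/(\delta H)$. If $\mathcal R(h)=0$, let $\eta\to0$. If $\mathcal R(h)>\delta H$, bound the left side directly by $H$. In every case, it is at most $C(\mathcal R(h)/\delta)^\theta H^{1-\theta}$.

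A general $\phi\in L^2(D_\delta)$ is the sum of its restrictions to the sets $\{2^i\delta<\rho\le2^{i+1}\delta\}$, $i\ge0$. Apply the last estimate with $2^i\delta$ in place of $\delta$, and sum the geometric series $\sum_i2^{-i\theta}$. This proves (3.4). □

**Remark 3.1.** The gain of half a derivative behind Lemma 3.2 is classical under a uniform transversality assumption, see Gérard and Golse [13]. For averaging arguments along trajectories, see also [15]. Here the Dirichlet condition makes all velocities parallel on $\partial D$, so transversality cannot be uniform. Moreover, a regularity estimate for averages contains a lower-order norm of $h$, which need not be small when $\mathcal R(h)$ is small. Lemma 3.1(c) handles the first difficulty, and the contraction (2.3) removes the second.

3.4. **Consequences and optimality.** We begin with arbitrary admissible competitors.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, every $a\in K$ satisfies*

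$$\|a-a^\dagger\|_{P(D_\delta)}\le C\Big(\frac{\varepsilon(a)}\delta\Big)^\theta,\qquad\|a-a^\dagger\|_{P(D)}\le C\varepsilon(a)^{\theta/(1+2\theta)}. \tag{3.7}$$

*For each $q\ge1$, the same bounds, with constants depending on $q$, hold for*

$$\mathbb E[a(x_1)\cdots a(x_q)]-\mathbb E[a^\dagger(x_1)\cdots a^\dagger(x_q)] \tag{3.8}$$

*in $L^2(D_\delta^q)$ and $L^2(D^q)$, respectively. In the bounds for* (3.8)*, one may replace $\varepsilon(a)$ by the quadratic Wasserstein distance between the laws of $u_a$ and $z$ on $H_0^1(D)$.*

*Proof.* Let $h=a-a^\dagger$, so that $|h|\le k_1$. The first bound follows from (2.2) and (3.4). Since $\|h\|_{P(D\setminus D_\delta)}\le C\delta^{1/2}$, the choice $\delta=\min\{1,\varepsilon(a)^{2\theta/(1+2\theta)}\}$ gives the second.

The difference (3.8) telescopes into $q$ terms $\mathbb E[\psi\,h(x_i)]$, where $\psi$ does not depend on $x_i$ and $|\psi|\le k_1^{q-1}$. Apply (1.2) in the variable $x_i$ and integrate over the others.

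Finally, glue an optimal coupling of the laws of $u_a$ and $z$ to the laws of $(a,u_a)$ and $(z,Y)$. This is possible because all these variables take values in Polish spaces. On the resulting probability space, (3.8) and the constants are unchanged, and $\varepsilon(a)$ equals the Wasserstein distance. □

**Remark 3.2.** Suppose that the data $\widetilde z$ satisfy $\mathbb E[\|\nabla(\widetilde z-z)\|^2]\le\varepsilon_0^2$. If $a\in K$ fits $\widetilde z$ at least as well as $a^\dagger$ does in the ELS sense, then $\varepsilon(a)\le(1+\sqrt{k_1/k_0})\,\varepsilon_0$. Corollary 3.1 therefore gives rates for the mean and the covariance of every unregularized minimizer over $K$. The covariance operator is stable in the Hilbert–Schmidt norm, and so the Karhunen–Loève eigenvalues are stable in $\ell^2$. Their sum is unstable by Theorem 2.2.

For competitors with the structure used in [1], the estimate improves to a Lipschitz bound in the Bochner norm, whatever the value of $\kappa_*$.

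**Corollary 3.2.** *Assume* (A₁) *and* (A₂)*. Let $a=\widetilde a_0+\sum_{t\ge1}\widetilde a_tY_t\in K$, where $\widetilde a_t\in L^2(D)$ and the series converges in $L^2(\Omega\times D)$. Then*

$$\|a-a^\dagger\|_{B(D_\delta)}\le C\,\frac{\varepsilon(a)}\delta,\qquad\|a-a^\dagger\|_{B(D)}\le C\varepsilon(a)^{1/3}. \tag{3.9}$$

*Proof.* Condition on $(Y_t)_{t>M}$, which does not affect the constants in Theorem 3.1. Then $h=a-a^\dagger=\sum_{t=0}^Mh_tY_t$, with $Y_0=1$ and deterministic $h_t$. The variables $Y_0,\dots,Y_M$ are bounded and linearly independent, so $h_t=\mathbb E[\psi_th]$ for fixed bounded $\psi_t$. Hence $\|h\|_{B(D_\delta)}\le C\|h\|_{P(D_\delta)}$.

By (3.4), the finite number $Z:=\sup_{0<\delta\le1}\delta\|h\|_{B(D_\delta)}$ satisfies $Z\le C\mathcal R(h)^\theta Z^{1-\theta}$. Thus $Z\le C\mathcal R(h)$. Squaring and averaging over $(Y_t)_{t>M}$ proves the first bound. For the second, add $C\delta^{1/2}$ for the boundary layer and take $\delta=\min\{1,\varepsilon(a)^{2/3}\}$. □

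We next show that these exponents cannot be raised.

**Theorem 3.2.** *Assume* (A₁) *and* (A₂)*. If $\kappa_*<1$, then the optimal Hölder exponent for the mean over $K$ is $1/2$ on each nonempty $D_\delta$, and $1/4$ on $D$. For any value of $\kappa_*$, the factor $\delta^{-1}$ and the exponent $1/3$ in* (3.9) *are optimal.*

*Proof.* The upper bounds are (3.7) and (3.9), and the optimality of $1/2$ is Theorem 2.2.

For the exponent $1/4$, work in a thin collar of $\partial D$ on which $\nabla z\cdot\nabla\rho\ge c$ for all $y$. Let $\Theta_0(x)$ be the first coordinate of the boundary point nearest to $x$. Let $\Theta(y,x)$ solve

$$\nabla z\cdot\nabla\Theta=0,\qquad\Theta=\Theta_0\ \text{ on }\partial D.$$

Both functions are smooth, uniformly in $y$, and have zero normal derivative on $\partial D$. Consequently,

$$|\Theta-\Theta_0|\le C\rho^2,\qquad|\nabla\Theta-\nabla\Theta_0|\le C\rho.$$

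Choose $\bar x\in\partial D$ with $\nabla\Theta_0(\bar x)\ne0$. Take a smooth deterministic cutoff $0\le\chi\le1$ that equals one near $\bar x$ and is supported where $|\nabla\Theta|\ge c$ for all $y$. For $h=\gamma\chi\cos(N\Theta)$, we have $a^\dagger+h\in K$ and

$$\nabla\cdot(h\nabla z)=\gamma\,\nabla\cdot(\chi\nabla z)\,\frac{\nabla\Theta\cdot\nabla\sin(N\Theta)}{N|\nabla\Theta|^2}.$$

An integration by parts gives $\mathcal R(h)\le C/N$.

If $c$ is small, then $|\mathbb E[h]-\gamma\chi\cos(N\Theta_0)|\le\gamma/4$ on $\{\rho\le cN^{-1/2}\}$. For large $N$, the part of this layer where $\chi=1$ and $\cos(N\Theta_0)\ge1/2$ has measure at least $c'N^{-1/2}$. Therefore $\|\mathbb E[h]\|\ge c''N^{-1/4}$.

For (3.9), let $\delta$ be small. Partition $\{\delta<\rho<2\delta\}$ into finitely many sets $O_l$ on which $|\xi_l\cdot\nabla\rho|\le\delta$, with $\xi_l$ as in the proof of Theorem 2.2. Then $|\xi_l\cdot\nabla z|\le C\delta$ on $O_l$. Lemma 2.2 with $G_l=\Omega\times O_l$ gives a deterministic $h$ such that

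$$\mathcal R(h)\le C\delta^{3/2},\qquad\|h\|_{L^2(D_\delta)}\ge c\,\delta^{1/2}.$$

The field $a^\dagger+h$ has the form required in Corollary 3.2, which proves both remaining claims. □

3.5. **A stochastic gradient method without regularization.** Suppose that $Y_t=0$ for $t>M$. Put $\mathbf Y=(1,Y_1,\dots,Y_M)$ and $A^\dagger=(a_0,\dots,a_M)$, and define

$$\mathcal C:=\{A\in\mathbb R^{M+1}:\ k_0\le A\cdot(1,y)\le k_1\ \text{for all }y\in[-1,1]^M\}.$$

With $e=u_a-z$, the sampled ELS gradient of [1] is $-(\nabla z\cdot\nabla e+\frac12|\nabla e|^2)\mathbf Y$. For rough $a$, it need not be square integrable, so we truncate its quadratic part:

1. Choose a measurable $A^{(0)}:D\to\mathcal C$ and a constant step-size $\alpha>0$.
2. At step $k$, draw an independent sample $\mathbf Y$, with its exact solution $z$. Put $a=A^{(k)}\cdot\mathbf Y$ and $e=u_a-z$.
3. Compute $g=-\nabla z\cdot\nabla e-\frac12\min\{|\nabla e|^2,|\nabla e|\}$.
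4. Set $A^{(k+1)}(x)=P_{\mathcal C}[A^{(k)}(x)-\alpha g(x)\mathbf Y]$, where $P_{\mathcal C}$ is the Euclidean projection.

The linear part of $g$ is the update familiar from the method of Hoffmann and Sprekels [17].

**Theorem 3.3.** *Assume* (A₁) *and* (A₂)*, with $Y_t=0$ for $t>M$. There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and every $A^{(0)}$, we have $\|A^{(k)}-A^\dagger\|\to0$ almost surely, and*

$$\mathbb E\big[\|A^{(k)}-A^\dagger\|^2\big]\le C(\alpha k)^{-1/2}.$$

*Proof.* Let $h=a-a^\dagger$ and $\vartheta=1/\max\{1,|\nabla e|\}$. By (2.1) with $v=e$,

$$\int_Dgh\,dx=\int_D\big(a-\tfrac12\vartheta h\big)|\nabla e|^2dx\ge k_0\|\nabla e\|^2,$$

because $a-\frac12\vartheta h$ is a convex combination of $a$ and $a^\dagger$. Also $|g|\le C|\nabla e|$. Since the projection is nonexpansive, for small $\alpha$ we get

$$\|A^{(k+1)}-A^\dagger\|^2\le\|A^{(k)}-A^\dagger\|^2-\alpha k_0\|\nabla e\|^2. \tag{3.10}$$

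The matrix $\mathbb E[\mathbf Y\mathbf Y^\top]$ is positive definite. By (3.9), the conditional expectation of $\|\nabla e\|^2$ given $A^{(k)}$ is therefore at least $c\|A^{(k)}-A^\dagger\|^6$. Jensen's inequality shows that $d_k:=\mathbb E[\|A^{(k)}-A^\dagger\|^2]$ satisfies $d_{k+1}\le d_k-c\alpha d_k^3$. Hence $d_{k+1}^{-2}\ge d_k^{-2}+2c\alpha$ whenever $d_{k+1}>0$, which gives the rate. The errors are nonincreasing by (3.10), so they also converge to zero almost surely. □

## 4. Examples

The spanning condition is automatic for complete expansions. It requires neither a small variance nor a special source.

**Proposition 4.1.** *Assume* (A₁)*, and suppose that the span of $\{a_t:t\ge1\}$ is dense in $C^2(\overline D)$. Then the spanning condition in* (A₂) *holds for all sufficiently large $M$.*

*Proof.* Since $\Gamma\times\overline D$ is compact, it suffices to show that $\nabla z$ and all the $\nabla r_t$ together span $\mathbb R^n$ at each point. Suppose that $\xi\ne0$ is orthogonal to these vectors at $(y,x_0)$.

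Let $\mathcal A=-\nabla\cdot a^\dagger(y)\nabla$, with Dirichlet conditions, and let

$$\lambda(v):=\xi\cdot\nabla(v/z)(x_0).$$

This functional is continuous on the functions in $C^2(\overline D)$ that vanish on $\partial D$. We have $\partial_{y_t}z=\mathcal A^{-1}\nabla\cdot(a_t\nabla z)$. By density and the Schauder estimates,

$$\lambda\big(\mathcal A^{-1}\nabla\cdot(q\nabla z)\big)=0\quad\text{for every }q\in C^\infty(\overline D).$$

Every $g\in C^\infty(\overline D)$ supported in a thin collar of $\partial D$ has the form $\nabla\cdot(q\nabla z)$. To find $q$, integrate this linear equation along the gradient lines toward $\partial D$, starting from $q=0$ at the inner edge of the collar. Thus $\lambda(\mathcal A^{-1}g)=0$ for all such $g$.

If $x_0\in\partial D$, take $v(x)=z(x)\chi(x)\,\xi\cdot x$, where $\chi$ is supported in the collar and equals one near $x_0$. Then $\mathcal Av$ is supported in the collar and $\lambda(v)=|\xi|^2$, a contradiction.

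If $x_0\in D$, then $\lambda(v)=\xi\cdot\nabla v(x_0)/z(x_0)$. The distribution $G:g\mapsto\xi\cdot\nabla(\mathcal A^{-1}g)(x_0)$ therefore vanishes in the collar, and $\mathcal AG$ is a nonzero first derivative of the Dirac mass at $x_0$. A solution of $\mathcal AG=0$ on a connected open set vanishes identically if it vanishes on a nonempty open subset [18]. Applying this on $D\setminus\{x_0\}$, we find that $G$ is supported at $x_0$. By ellipticity, $\mathcal AG$ is then either zero or of order at least two, again a contradiction. □

For instance, the $a_t$ may be nonzero, sufficiently rapidly decaying multiples of the trigonometric basis of an open cube containing $\overline D$. If the $Y_t$ have bounded densities, then (3.7) and (3.9) hold for the full expansion and for all sufficiently long truncations, with the same constants.

**Example 4.1.** The optimal exponents are attained with only $n$ random variables. Let $D$ be the unit ball, $f=1$, $k_0<1<k_1$, and

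$$a^\dagger=1+\sigma\sum_{t=1}^nx_tY_t,$$

where the $Y_t$ are independent and uniform on $[-1,1]$. At $\sigma=0$, the solution is $z_0=(1-|x|^2)/(2n)$. A direct computation gives

$$(-\Delta)^{-1}\nabla\cdot(x_t\nabla z_0)=-\frac{n+1}{n+2}\,x_tz_0. \tag{4.1}$$

As $\sigma\to0$, we thus have $\sigma^{-1}r_t\to-\frac{n+1}{n+2}x_t$ in $C^1(\overline D)$, uniformly in $y$, and $\kappa_*\to1/n$. For small $\sigma>0$, (A₁) and (A₂) hold with $M=n$, and $\theta=1/2$ is allowed.

**Example 4.2.** In the plane, one random variable can already make the mean stable. On the unit disk, take $f=1$ and $a^\dagger=1+\sigma x_1Y_1$, where $0<\sigma<\min\{1-k_0,k_1-1\}$ and $Y_1$ is uniform on $[-1,1]$. The function $y_1\mapsto\xi\cdot\nabla z(y_1,x)$ is analytic, so it vanishes identically if it vanishes with positive probability. Its value and its derivative at zero then give $\xi\cdot x=0$ and $\xi_1=0$, by (4.1). For $\xi\ne0$, this forces $x_2=0$. Hence condition (iii) of Theorem 2.1 holds.

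In contrast, if $a^\dagger=X(\omega)a_0(x)$, then the direction of $\nabla z$ is deterministic, and the mean is unstable for every law of $X$.

## 5. Concluding Remarks

For a smooth true parameter and a positive deterministic source, the need for regularization depends on the quantity being identified. Over all bounded measurable competitors, the parameter is always unstable in mean square. Its mean is stable exactly when the gradient of the solution fluctuates in the sense of Theorem 2.1(iii). Under (A₁) and (A₂), the mean and the covariance are Hölder stable, and restricting the competitors to expansions in the same random variables stabilizes the parameter itself.

Two questions remain open. When $\kappa_*\ge1$, which includes solutions with nondegenerate saddle points in the plane, we obtain every interior exponent below $1/(2\kappa_*)$, and we do not know whether $1/2$ still holds. Also, our data errors are measured in $L^2(\Omega,H_0^1(D))$ and our algorithm is not discretized in space. It would be useful to know which of the rates survive rougher noise and finite element approximation.
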